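\documentclass[11pt]{amsart}

\usepackage{amsfonts,amssymb,amsthm,mathtools,bbm,hyperref,enumitem}
\usepackage[margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\db}{\bar\partial}
\newcommand{\ind}[1]{\mathbbm{1}_{#1}}
\newcommand{\Unitary}[1]{\mathbb{U}\left(#1\right)}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks[2]

\title[The process of truncations of a random unitary matrix]{Gaussian fluctuations for the process of truncations of a random unitary matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

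\begin{document}

\begin{abstract}
We study jointly the eigenvalues of the top-left $m\times m$ blocks of one Haar-distributed $n\times n$ unitary matrix, with $\frac mn$ bounded away from $0$ and $1$. We show that smooth linear statistics of finitely many blocks converge to an explicit log-correlated Gaussian field, indexed by position and by $\frac mn$. In the bulk, Gaussian behavior persists on every scale large compared with the eigenvalue spacing. The eigenvalue counting function of a smooth domain in the bulk behaves differently: along consecutive blocks it converges, after centering and division by $n^{1/4}$, to a stationary Gaussian sequence whose correlations at lag $r$ decay like $r^{-1/2}$. Its covariance comes from an exact formula for the limiting pair correlation between the spectra of two blocks whose sizes differ by a fixed amount.
\end{abstract}

\maketitle

\section{Introduction}

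Choose $U\in\Unitary{n}$ according to Haar measure, and for $1\le m\le n$ write $U_m$ for its top-left $m\times m$ block. Petz and R\'effy \cite{PR} showed that when $\frac mn\to\alpha\in(0,1)$, the eigenvalues of the truncation $U_m$ fill the disc $\D_\alpha=\{|z|<\sqrt\alpha\}$ with limiting density $\frac{1-\alpha}{\pi\alpha(1-|z|^2)^2}$. For $z$ in the unit disc $\D$, the proportion of eigenvalues of modulus greater than $|z|$ therefore tends to
\[
p_\alpha(z)=\frac{(\alpha-|z|^2)_+}{\alpha(1-|z|^2)}.
\]
Meckes and Stewart \cite{MS1} made this convergence quantitative, with bounds strong enough to follow the spectral measure as $m$ varies. In \cite{MS2} they turned to the microscopic scale and proved concentration for the eigenvalue counting function and for individual eigenvalues.

Those estimates concern one truncation at a time. The truncations are all cut from the same matrix, and our aim is to determine how their spectra fluctuate together. The spectra of nested Hermitian matrices interlace, and for invariant ensembles they have an explicit joint density. Neither tool is available here.

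For a function $f$, let $T_m(f)=\sum_\lambda f(\lambda)$, summed over the eigenvalues of $U_m$, and let $X_m(f)=T_m(f)-\E T_m(f)$. For $0<\alpha\le\beta<1$, put $\beta_w=\max\{\beta,|w|^2\}$ and define
\[
\mathcal C_{\alpha,\beta}(z,w)=
\begin{cases}
-\log\left[\dfrac1{\beta_w}\left(|z-w|^2+\dfrac{(\beta-\alpha)(\beta-|w|^2)_+(1-|z|^2)}{\beta(1-\alpha)}\right)\right], & |z|^2\le\alpha;\\[3ex]
-\log\left|1-\dfrac{\alpha w}{\beta_w z}\right|^2, & |z|^2>\alpha.
\end{cases}
\]
Our first main result says that the centered field $\log|\det(z-U_m)|^2$, tested against smooth functions of $z$, is asymptotically Gaussian with this covariance. The supports of the test functions may cross the edge of the spectrum.

\begin{thm}\label{T:macro}
For $1\le a\le q$, let $f_a\in C_c^\infty(\D)$ be real-valued and let $\frac{m_a}{n}\to\alpha_a$, where $0<\alpha_1\le\dots\le\alpha_q<1$. Then $(X_{m_a}(f_a))_{a=1}^q$ converges in distribution to a centered Gaussian vector whose covariance, for $a\le b$, is
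\[
\frac1{16\pi^2}\iint\Delta f_a(z)\,\Delta f_b(w)\,\mathcal C_{\alpha_a,\alpha_b}(z,w)\,dz\,dw .
\]
\end{thm}

In the bulk, the same holds on all smaller scales down to the eigenvalue spacing $n^{-1/2}$. A window of width $\delta$ is renewed after about $n\delta^2$ truncations.

\begin{thm}\label{T:meso}
Let $\frac mn\to\alpha\in(0,1)$ and $z_0\in\D_\alpha$, and let $\delta=\delta_n\to0$ with $n\delta^2\to\infty$. For $1\le a\le q$, let $f_a\in C_c^\infty(\C)$ be real-valued and let $\frac{m_a-m}{n\delta^2}\to t_a\in\mathbb R$. Then $\big(X_{m_a}\big(f_a(\frac{\cdot-z_0}{\delta})\big)\big)_{a=1}^q$ converges in distribution to a centered Gaussian vector with covariance
\[
-\frac1{16\pi^2}\iint\Delta f_a(z)\,\Delta f_b(w)\log\left(|z-w|^2+\frac{(\alpha-|z_0|^2)(1-|z_0|^2)}{\alpha(1-\alpha)}\,|t_a-t_b|\right)dz\,dw .
\]
\end{thm}

The divergence of $n\delta^2$ may be arbitrarily slow. It cannot be dispensed with, because for $\delta=n^{-1/2}$ even a single truncation has a non-Gaussian limit. On that scale the covariance between two truncations can still be found exactly. For $0<p\le1$, $r\ge0$ and $s>0$, let
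\[
\varphi_r(s)=\int_0^1e^{-st}(1-pt)^r\,dt,\qquad \psi_r(s)=\int_0^\infty e^{-su}(1+pu)^{-r}\,du .
\]

\begin{thm}\label{T:pair}
Let $\frac mn\to\alpha\in(0,1)$, $z_0\in\D_\alpha$, $p=p_\alpha(z_0)$, and $\delta=\frac{1-|z_0|^2}{\sqrt{n-m}}$. For fixed $r\ge1$ and real-valued $f,g\in C_c^\infty(\C)$,
\[
\cov\Big(T_m\big(f(\tfrac{\cdot-z_0}\delta)\big),\,T_{m+r}\big(g(\tfrac{\cdot-z_0}\delta)\big)\Big)\longrightarrow\iint f(z)g(w)\,C_r(|z-w|^2)\,dz\,dw,
\]
where
\[
C_r(s)=\frac1{\pi^2}\frac{d^2}{ds^2}\Big[s^2\varphi_r(s)\psi_r(s)\Big].
\]
\end{thm}

We come finally to the counting function. Let $\n_m(A)$ be the number of eigenvalues of $U_m$ in $A$. For nested Hermitian matrices, one step changes the number of eigenvalues in an interval by at most one. Here one step changes $\n_m(A)$ by an amount comparable to its whole standard deviation, and yet the sequence of counts has long memory.

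\begin{thm}\label{T:count}
Let $\frac mn\to\alpha\in(0,1)$, and let $A$ be a domain with smooth boundary whose closure lies in $\D_\alpha$. Then
\[
\left(\frac{\n_{m+r}(A)-\E\n_{m+r}(A)}{n^{1/4}}\right)_{r\in\mathbb Z}
\]
converges in finite-dimensional distributions to a centered stationary Gaussian sequence. Its covariance at lag $r\ge0$ is
\[
\frac{\sqrt{1-\alpha}}{8\pi^{3/2}}\int_{\partial A}\int_0^1\int_0^\infty\left(\frac{1-p_\alpha(z)t}{1+p_\alpha(z)u}\right)^{r}\frac{du\,dt}{(t+u)^{3/2}}\,\frac{|dz|}{1-|z|^2}.
\]
\end{thm}

For example, if $A$ is a centered disc which leaves out a proportion $p\in(0,1)$ of the spectrum, then the limiting correlation coefficient at lag $r$ is
\[
\frac14\int_0^1\int_0^\infty\left(\frac{1-pt}{1+pu}\right)^{r}\frac{du\,dt}{(t+u)^{3/2}}\sim\frac14\sqrt{\frac{\pi}{pr}}\qquad(r\to\infty).
\]
These correlations are not summable; in particular, the limiting sequence is not Markov.

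\medskip

For a single matrix, Theorems \ref{T:macro} and \ref{T:meso} are of a well-known type, going back to Rider and Vir\'ag \cite{RV} and to Ameur, Hedenmalm and Makarov \cite{AHM}. Joint limits for nested Hermitian matrices were obtained by Borodin \cite{Bor}, and for the Jacobi corners process, which describes singular values of truncations, by Borodin and Gorin \cite{BG}. The closest earlier work is that of Cipolloni, Erd\H{o}s and Kolupaiev \cite{CEK}, who proved macroscopic and mesoscopic central limit theorems for smooth statistics of the minors of a matrix with i.i.d.\ entries. Their hypotheses exclude unitary matrices. A log-correlated field with parabolic scaling had been found before by Bourgade, Cipolloni and Hachhoumi \cite{BCH}, for matrices whose entries evolve in time. Microscopic correlations under such an evolution are studied by Fyodorov and Lacroix-A-Chez-Toine \cite{FL}. The two factors in Theorem \ref{T:pair} resemble the two halves of the kernel of Boutillier's bead process \cite{Bou}, which describes consecutive Hermitian minors. We know of no earlier published version of Theorem \ref{T:pair} or of the joint limit in Theorem \ref{T:count}.

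The proofs use neither local laws nor bounds on small singular values. Given the spectrum of $U_m$, the spectra of all larger truncations are generated by a product of independent random factors, one for each eigenvalue of $U_m$. We can therefore move an eigenvalue of the smallest truncation and watch the larger ones respond. An integration by parts in the smallest truncation reduces joint normality to a law of large numbers for this response. Section \ref{S:means} describes the product, Section \ref{S:linear} proves Theorems \ref{T:macro} and \ref{T:meso}, and Sections \ref{S:pair} and \ref{S:count} prove Theorems \ref{T:pair} and \ref{T:count}.

Throughout, $\frac mn\to\alpha\in(0,1)$, $k=n-m$, and $\frac{m+r}n$ stays bounded away from $1$. The constants $c,C$ and those implicit in $\lesssim$ may depend on these ratios, on the test functions, and on fixed compact sets. Integrals over subsets of $\C$ are with respect to Lebesgue measure.

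\section{Means and Variances}\label{S:means}

We first collect what we need about one truncation. Let $Q(z)=-(k-1)\log(1-|z|^2)$, and let $e_j$ be the function $z^je^{-Q/2}$, normalized in $L^2(\D)$. Let $K$ and $K^\infty$ be the orthogonal projections onto the closed spans of $\{e_j\}_{0\le j<m}$ and $\{e_j\}_{j\ge0}$. By \cite{ZS}, the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_m)$ of $U_m$, in uniformly random order, have density $|\Psi|^2$, where $\Psi=\det[e_{j-1}(\lambda_i)]/\sqrt{m!}$. They form a determinantal process with kernel $K$ and intensity $\rho(z)=K(z,z)$. We write $\P^x$ for the law of the other $m-1$ eigenvalues given that one is at $x$; it is determinantal with kernel $K-K(\cdot,x)K(x,\cdot)/\rho(x)$.

Set
\[
\rho^\infty(z)=K^\infty(z,z)=\frac k{\pi(1-|z|^2)^2},\qquad u(z,w)=\frac{k|z-w|^2}{(1-|z|^2)(1-|w|^2)}.
\]
The binomial series gives $|K^\infty(z,w)|^2=\rho^\infty(z)\rho^\infty(w)(1+u(z,w)/k)^{-k-1}$. As in the proof of \cite[Lemma 5]{MS2}, $\rho/\rho^\infty$ is the probability that a negative binomial variable of mean $\frac{(k+1)|z|^2}{1-|z|^2}$ is less than $m$. By Chernoff's bound, $\rho^\infty-\rho$ is exponentially small on compact subsets of $\D_\alpha$, and $\rho$ is exponentially small outside any neighborhood of $\overline{\D}_\alpha$. Since $K$ and $K^\infty-K$ are positive kernels, it follows that
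\begin{equation}\label{E:decay}
|K(x,y)|\sqrt{\rho(x)\rho(y)}\lesssim n^2e^{-cn|x-y|^2}
\end{equation}
whenever $x$ lies in a fixed compact subset of $\D_\alpha$. It also follows that near $z\in\D_\alpha$, in units of $(1-|z|^2)/\sqrt k$ and up to conjugation by phases, $K$ converges locally uniformly to the kernel of the Ginibre process of intensity $\frac1\pi$.

For fixed $w$, the map $u(\cdot,w)$ carries $\rho^\infty(z)\,dz$ to Lebesgue measure on $(0,\infty)$. Correlation functions are bounded by products of intensities. So with $u_i=u(\lambda_i,w)$ and $\phi\ge0$, under $\P$ or any $\P^x$,
\begin{equation}\label{E:sums}
\var\sum_i\phi(u_i)\le\|\phi\|_2^2,\qquad\Big\|\sum_i\phi(u_i)\Big\|_{L^\nu}\lesssim\|\phi\|_1+\|\phi\|_\nu\quad\big(\nu=1,\tfrac32,2,3\big).
\end{equation}

If $\mathsf A$ is an operator and $\mathsf A_i$ denotes its action on the $i$th variable, expansion in Slater determinants gives
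\begin{equation}\label{E:onebody}
\Big\|\Big(\sum_i\mathsf A_i-\tr(\mathsf AK)\Big)\Psi\Big\|^2=\|(1-K)\mathsf AK\|_{HS}^2.
\end{equation}
In particular $\E|X_m(f)|^2=\|(1-K)fK\|_{HS}^2=\frac12\iint|K(x,y)|^2|f(x)-f(y)|^2$. This is at most $\int|f|^2\rho$, and also at most $\|f\|_{\rm Lip}^2\E|\tr U_m|^2\le\|f\|^2_{\rm Lip}$. H\"ormander's estimate \cite{Hor} states that $\int|F|^2e^{-Q}\le\int|\db F|^2e^{-Q}/\partial\db Q$ when $F$ is orthogonal to the holomorphic functions in $L^2(\D,e^{-Q})$. Applying it to each $e^{Q/2}(1-K^\infty)fe_j$ gives
\begin{equation}\label{E:hormander}
\E|X_m(f)|^2\le\int\frac{|\db f|^2\rho}{\partial\db Q}+\|(K^\infty-K)fK\|_{HS}^2 .
\end{equation}
Here $\partial\db Q=(k-1)/(1-|z|^2)^2$, and the last term is at most $\int|f|^2(\rho^\infty-\rho)$.

\medskip

We now describe the larger truncations. Let $v_1,\dots,v_m$ be uniform unit vectors in $\C^k$ and let $V$ be Haar-distributed in $\Unitary k$, all independent of each other and of $\lambda$. We call these the \emph{marks}, and write $\E'$ and $\P'$ for integration over the marks only. For $b\in\C^m$, let
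\[
\Theta_i=I+(b_i-1)v_iv_i^*,\qquad\Theta(b)=\Theta_1\cdots\Theta_mV .
\]
Let $Z$ be the top-left $r\times r$ block of $\Theta(b)$, and put $\cD(w,b)=\det(w-Z)$. Finally, let
\[
b_x(w)=\frac{1-\bar xw}{x-w},\qquad\text{so that}\qquad|b_x(w)|^2=1+\frac k{u(x,w)} .
\]
The next lemma is a random version of Potapov's factorization \cite{Pot}. The matrix function in its proof was used for truncations in \cite{FS,Kri}, and related independence properties of the Schur form appear in \cite{Dub}.

\begin{lemma}\label{L:product}
Given $\lambda$, the rational functions $\frac{\det(w-U_{m+r})}{\det(w-U_m)}$, $1\le r\le k$, have the same joint law as the functions $\cD\big(w,(b_{\lambda_i}(w))_i\big)$, $1\le r\le k$. This law is unchanged if the $\lambda_i$ are reordered, or if $V$ is moved to another position in the product.
\end{lemma}

\begin{proof}
Write $U=\left(\begin{smallmatrix}U_m&U_{12}\\U_{21}&U_{22}\end{smallmatrix}\right)$ and $\Theta_U(w)=U_{22}+U_{21}(w-U_m)^{-1}U_{12}$. By Schur's formula, the $r$th ratio is the characteristic polynomial, at $w$, of the top-left $r\times r$ block of $\Theta_U(w)$. We show by induction on $m$, with $k$ fixed, that $\Theta_U$ has the conditional law of $\Theta((b_{\lambda_i}(\cdot))_i)$. For $m=0$ both are Haar matrices.

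Conjugation by $\Unitary m\oplus I$ preserves $\Theta_U$, the spectrum of $U_m$, and Haar measure. We may thus use the Kac--Rice formula to put an eigenvector for $\lambda_1$ at the first coordinate vector $\mathsf e$. This conditions entries $2,\dots,m$ of the first column of $U$ to vanish. It also weights the law by the Jacobian $|\det(U^\flat-\lambda_1)|^2$ of the eigenvector equation, where $U^\flat$ is $U_m$ without its first row and column. The first column is then $(\lambda_1,0,\dots,0,\varsigma v_1)$, where $\varsigma=\sqrt{1-|\lambda_1|^2}$ and $v_1$ is uniform.

Let $G$ act by $\left(\begin{smallmatrix}\lambda_1&-\varsigma\\\varsigma&\bar\lambda_1\end{smallmatrix}\right)$ on the span of $\mathsf e$ and $(0,v_1)$, and by the identity on its orthogonal complement. Then $U=G\diag(1,U')$. Before the weighting, $U'$ is Haar-distributed in $\Unitary{n-1}$, and $\lambda_1,v_1,U'$ are independent. Since $U^\flat=U'_{m-1}$, the weight depends only on the eigenvalues, and so it does not affect conditional laws given $\lambda$. Block multiplication gives
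\[
\Theta_U(w)=\left(I+\Big(\bar\lambda_1-\frac{\varsigma^2}{w-\lambda_1}-1\Big)v_1v_1^*\right)\Theta_{U'}(w),
\]
and $\bar\lambda_1-\frac{\varsigma^2}{w-\lambda_1}=b_{\lambda_1}(w)$. This completes the induction.

The function $\Theta_U$ does not depend on the random order of the eigenvalues, which gives the invariance under reordering. Moving $V$ only conjugates some of the $\Theta_i$ by $V$, which does not change the joint law of the marks.
\end{proof}

From now on $|b_i|\ge1$, $t_i=\log|b_i|^2$ and $u_i=k/(|b_i|^2-1)$; unless we say otherwise, $b_i=b_{\lambda_i}(w)$. Let $S_{ij}$ be the sum of the first $j$ coordinates of a uniform point of the simplex $\{x\in\mathbb R_+^k:\sum x_l=1\}$, independently for each $i$. Let $B_j\sim\mathrm{Beta}(r-j+1,k-r)$ be further independent variables. We use $\E'$ for these variables too. For $1\le j\le r$ define
\[
\chi_{ij}=\log\frac{u_i+kS_{ij}}{u_i+kS_{i,j-1}},\qquad Y_j=\log B_j+\sum_i\chi_{ij}.
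\]

\begin{lemma}\label{L:mean}
For fixed $b$, if $\mu_1,\dots,\mu_r$ are the eigenvalues of $Z$, then $\{\log|\mu_j|^2\}$ and $\{Y_j\}$ have the same law as multisets. Moreover,
\begin{equation}\label{E:mean}
\cE_w:=\E'\log|\cD(w,b)|^2=\sum_{j=1}^r\E'\max\{\log|w|^2,Y_j\},
\end{equation}
and
\begin{equation}\label{E:J}
\E'\big|\log|\cD(w,b)|^2-\cE_w\big|\lesssim J:=\log(r+1)+\sum_i\min\Big\{\frac1{1+u_i},\frac r{u_i^2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Move $V$ to the left end of the product, and apply the factors one at a time to the first $r$ coordinate vectors. We have $\Theta_i^*\Theta_i=I+\frac k{u_i}v_iv_i^*$. Hence $\Theta_i$ multiplies the Gram determinant of the first $j$ vectors by $1+\frac k{u_i}S_{ij}$, where $S_{ij}$ is the squared length of the projection of $v_i$ onto their span. These lengths have the stated law, independently of the earlier steps. In the same way, applying $V$ and keeping $r$ coordinates multiplies the Gram determinant by $B_1\cdots B_j$. So the squared diagonal entries of the triangular factor in the QR decomposition of $Z$ are distributed as $(e^{Y_j})_j$.

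The law of $Z$ is invariant under multiplication by unitary matrices on either side. For any such invertible matrix, these diagonal entries and the moduli of the eigenvalues have the same law as multisets. This extension of Kostlan's theorem \cite{Kos} is implicit in \cite{DS,KK}; here is a proof. Suppose $Z$ has a density $F$, and let $F_0(\mu)=\int F(\diag(\mu)+N)\,dN$, integrated over strictly upper triangular $N$. The function $F_0$ depends only on the $|\mu_j|$. By the Schur decomposition, the randomly ordered eigenvalues have density proportional to $\prod_{i<j}|\mu_i-\mu_j|^2F_0(\mu)$, so $F_0$ is symmetric. The QR diagonal, given uniform phases, has density proportional to $\prod_j|\mu_j|^{2(r-j)}F_0(\mu)$. The phase average of the first density is the symmetrization of the second. If $Z$ has no density, multiply it by an independent bi-invariant matrix with a density concentrated near $\Unitary r$, and pass to the limit.

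Equation \eqref{E:mean} now follows from rotation invariance and Jensen's formula.

Next expand $\cD$ in principal minors of $Z$. Distinct minors are orthogonal, by invariance under diagonal phases. Invariance under permutations and the Cauchy--Binet formula then give
\[
\E'|\cD|^2=\sum_{j=0}^r|w|^{2(r-j)}\,\E'e^{Y_1+\dots+Y_j}.
\]
We compare $\log\E'$ with $\E'\log$ for each independent factor of $e^{Y_1+\dots+Y_j}$. For a $\mathrm{Beta}(a,a')$ variable the difference is at most $1/a$, so $B_1,\dots,B_j$ contribute at most $1+\log r$. For the $i$th factor, let $x=kS_{ij}/j-1$, $\theta=j/(u_i+j)$ and $\phi(x)=x-\log(1+x)$. The difference is
\[
\E'\phi(\theta x)\le\theta^2\,\E'\big[\tfrac12x^2+\phi(x)\big]\le\frac{2\theta^2}j=\frac{2j}{(u_i+j)^2}.
\]
By \eqref{E:mean}, $(r-j)\log|w|^2+\E'(Y_1+\dots+Y_j)\le\cE_w$ for every $j$. Therefore $\log\E'|\cD|^2\le\cE_w+CJ$. Markov's inequality gives $\E'(\log|\cD|^2-\cE_w)_+\lesssim J$, and this is half the left side of \eqref{E:J}.
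\end{proof}

The terms of \eqref{E:mean} in which $Y_j$ attains the maximum can be located without computing $\E Y_j$. Let $p_n(w)$ be the expected proportion of eigenvalues of $U_{m+r}$ of modulus greater than $|w|$, and let $j_0=\lfloor rp_n(w)\rfloor$. Let $E_j$ be the event that $\ind{\{Y_j>\log|w|^2\}}\ne\ind{\{j\le j_0\}}$.

\begin{lemma}\label{L:threshold}
For $0<|w|<1$, $\sum_j\P[Y_j>\log|w|^2]=rp_n(w)$. If $r\to\infty$, then $\sum_j\P[E_j]=o(r)$, uniformly in $w$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:product} with $(m+r-1,1)$ in place of $(m,r)$. The last diagonal entry of $(w-U_{m+r})^{-1}$ has the form $1/(w-Z')$, where $Z'$ is an entry of a Haar matrix times an independent factor of modulus at least $1$. Since $Z'$ has a bounded density, the diagonal entries of $(w-U_{m+r})^{-1}$ are integrable. They are also exchangeable, and the last $r$ of them sum, in law, to $\tr(w-Z)^{-1}$. For a matrix $M$ whose law is invariant under phases, $\E\,w\tr(w-M)^{-1}$ is the expected number of eigenvalues in $\{|z|<|w|\}$. Applying this to $Z$ and to $U_{m+r}$ proves the identity.

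We have $\chi_{ij}\le\log\big(1+k(S_{ij}-S_{i,j-1})/u_i\big)$. For $j\ge2$ we also have $\chi_{ij}\le\log(S_{ij}/S_{i,j-1})$, which is exponential with rate $j-1$. Hence $\int_0^\infty\E'\chi_{ij}^2\,du_i\lesssim1/j$, and by \eqref{E:sums},
\begin{equation}\label{E:varY}
\var Y_j\lesssim\frac1j+\frac1{r-j+1}.
\end{equation}
By exchangeability, $\E'\chi_{ij}$ decreases in $j$. Thus
\[
\E Y_j-\E Y_{j+1}\ge\E\log B_j-\E\log B_{j+1}=\frac1{r-j}-\frac1{k-j}\ge\frac cr .
\]
Let $j_1$ be the number of $j$ with $\E Y_j>\log|w|^2$. If $j$ is at distance at least $\epsilon r$ from $0$, $j_1$ and $r$, then by Chebyshev's inequality $\ind{\{Y_j>\log|w|^2\}}=\ind{\{j\le j_1\}}$ with probability $1-O(\epsilon^{-3}r^{-1})$. The identity then forces $j_1=j_0+o(r)$, and the lemma follows.
\end{proof}

We next study the response of $\cD$ to a change of the $b_i$. Let $y_i=b_i\,\partial_{b_i}\log\cD(w,b)$, and let
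\[
\tau(t,S)=\partial_t\log(1-S+e^tS)=\frac{e^tS}{1-S+e^tS},\qquad\eta_{ij}=\partial_{t_i}\chi_{ij}=\tau(t_i,S_{ij})-\tau(t_i,S_{i,j-1}).
\]
Then $\eta_{ij}\ge0$ and $\sum_j\eta_{ij}=\tau(t_i,S_{ir})\le1$. By \eqref{E:mean},
\begin{equation}\label{E:pi}
\pi_i:=\partial_{t_i}\cE_w=\sum_{j=1}^r\E'\big[\ind{\{Y_j>\log|w|^2\}}\eta_{ij}\big]\le\min\Big\{1,\frac{r|b_i|^2}k\Big\}.
\end{equation}
If $u_i\lesssim k$, then $\eta_{ij}\lesssim(S_{ij}-S_{i,j-1})\min\{k/u_i,1/S_{ij}\}$, and so
\begin{equation}\label{E: eta}
(\E'\eta_{ij}^2)^{1/2}\lesssim\frac1{u_i+j}.
\end{equation}
An individual $y_i$ need not be close to $\pi_i$. The following lemma shows that averages of them are.

\begin{lemma}\label{L:response}
Let $c_i\in\C$, with $c_i=0$ unless $u_i\le Ck$. There is $c_0=c_0(C)>0$ such that, whenever $R\max_i|c_i|\le c_0$,
\[
\E'\Big|\sum_ic_i(y_i-\pi_i)\Big|\lesssim\frac JR+R\left[\sum_i|c_i|^2+\sqrt r\sum_{j=1}^r\Big(\sum_i\frac{|c_i|}{u_i+j}\Big)^2\right].
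\]
\end{lemma}

\begin{proof}
Consider the random entire function $F(\zeta)=\cD(w,(b_ie^{\zeta c_i})_i)$, and let $\cE(\zeta)=\E'\log|F(\zeta)|^2$. If $c_0$ is small, then on $\{|\zeta|\le R\}$ each $u_i$ changes by a factor of at most $2$. Differentiating the Poisson--Jensen formula gives
\[
\sum_ic_iy_i=\frac{F'(0)}{F(0)}=\frac1{2\pi R}\int_0^{2\pi}\log|F(Re^{\mathrm i\theta})|^2e^{-\mathrm i\theta}\,d\theta-\sum_{\substack{F(\zeta)=0\\|\zeta|<R}}\Big(\frac1\zeta-\frac{\bar\zeta}{R^2}\Big).
\]
The same formula holds for $\partial\cE(0)=\sum_ic_i\pi_i$, with $\log|F|^2$ replaced by $\cE$ and the zeros replaced by their intensity $\Delta\cE/4\pi$. Subtracting and using \eqref{E:J},
\[
\E'\Big|\sum_ic_i(y_i-\pi_i)\Big|\lesssim\frac JR+R\sup_{|\zeta|\le R}\Delta\cE(\zeta).
\]

Write $\cE=\sum_j\E'M_j(\sum_i\chi_{ij})$, where $M_j(y)=\E'\max\{\log|w|^2,y+\log B_j\}$. Then $0\le M_j'\le1$, and $M_j''$ is bounded by the maximum of the density of $\log B_j$. That density is log-concave, with variance $\sum_{l=r-j+1}^{k-j}l^{-2}\ge c/r$, so it is $O(\sqrt r)$. Since $\partial_t\tau=\tau(1-\tau)$, we also have $|\partial_{t_i}^2\chi_{ij}|\le\eta_{ij}$. Therefore
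\[
\Delta\cE\lesssim\sum_{i,j}|c_i|^2\,\E'\eta_{ij}+\sqrt r\sum_j\E'\Big(\sum_i|c_i|\eta_{ij}\Big)^2,
\]
and \eqref{E: eta} completes the proof.
\end{proof}

\section{Linear Statistics}\label{S:linear}

We prove Theorems \ref{T:macro} and \ref{T:meso} together, taking $\delta=1$ in the former. Put $L=\delta\sqrt n$, so that $L\to\infty$. In this section $f$ and $g$ denote test functions which have already been rescaled by $\delta$, and $0\le r\lesssim L^2$.

For $h\in C_c^\infty(\D)$, let $\nabla_h$ be the real vector field $\frac12\sum_i\big(h(\lambda_i)\partial_{\lambda_i}+\overline{h(\lambda_i)}\db_{\lambda_i}\big)$. We associate a function $h$ with the real test function $f$ as follows. In the mesoscopic case let $f^\sharp=f$. In the macroscopic case, choose $\phi\in C_c^\infty(\D)$ which is holomorphic in $\D_\alpha$ and which equals, on $\partial\D_\alpha$, the part of the Fourier series of $f$ with positive frequencies; then let $f^\sharp=f-\phi+\bar\phi$. In both cases $\re f^\sharp=f$, and we put
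\[
h=\frac{\db f^\sharp}{\partial\db Q},\qquad\text{so that}\qquad|h|\lesssim\frac1{n\delta},\quad|\db h|\lesssim\frac1{L^2}.
\]
The next lemma is an $L^2$ form of the Ward identity of \cite{AHM}. We use it as a Stein identity, in the spirit of \cite{LLW}.

\begin{lemma}\label{L:ward}
Uniformly over functions $\Phi(\lambda)$ with $|\Phi|\le1$ and $\nabla_h\Phi$ an integrable weak derivative,
\[
\E[X_m(f)\Phi]=\E[\nabla_h\Phi]+o(1).
\]
\end{lemma}

\begin{proof}
Let $W=-|\Psi|^{-2}\sum_i\partial_{\lambda_i}(h(\lambda_i)|\Psi|^2)$. Integration by parts gives $\E[W\Phi]=\E\sum_ih(\lambda_i)\partial_{\lambda_i}\Phi$ and $\E[(\re W)\Phi]=\E[\nabla_h\Phi]$. So it suffices to show that $\E|W-X_m(f^\sharp)|^2\to0$.

We have $W\Psi=\sum_i\mathsf A_i\Psi$, where $\mathsf AF=-e^{Q/2}\partial(he^{-Q/2}F)$. Integrating by parts in one variable, we find that $K\mathsf AK=0$ and that
\[
\|\mathsf Ae_j\|^2=\int\big(|\db h|^2+|h|^2\partial\db Q\big)|e_j|^2 .
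\]
Put $I=\int|\db f^\sharp|^2\rho/\partial\db Q$. By \eqref{E:onebody}, $\E|W|^2=I+\int|\db h|^2\rho$. Also $\E[W\overline{X_m(f^\sharp)}]=I$. Thus \eqref{E:hormander} gives
\[
\E|W-X_m(f^\sharp)|^2\le\int|\db h|^2\rho+\|(K^\infty-K)f^\sharp K\|_{HS}^2 .
\]
The first term is $O(L^{-2})$. In the mesoscopic case the second is exponentially small. In the macroscopic case, let $\hat f_l(\varrho)$ be the $l$th Fourier coefficient of $f^\sharp$ on the circle of radius $\varrho$. The second term is
\[
\sum_{l\ge1}\sum_{j=(m-l)_+}^{m-1}|\langle f^\sharp e_j,e_{j+l}\rangle|^2\le\sum_{l\ge1}\sum_{j=(m-l)_+}^{m-1}\int|\hat f_l(|z|)|^2|e_j(z)|^2\,dz .
\]
For fixed $l$, the measures $|e_j|^2dz$ concentrate on $\partial\D_\alpha$, where $\hat f_l$ vanishes by construction. Since $|\hat f_l|\lesssim l^{-2}$, the sum tends to $0$ by dominated convergence.
\end{proof}

By Lemma \ref{L:product}, we may realize the statistics of all the larger truncations as functions of $\lambda$ and the marks:
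\begin{equation}\label{E:girko}
T_{m+r}(g)=\frac1{4\pi}\int\Delta g(w)\Big[\sum_i\log|\lambda_i-w|^2+\log|\cD(w,b)|^2\Big]dw .
\end{equation}
The following lemma replaces interlacing. It says that, with the marks held fixed, $T_{m+r}(g)$ responds to $\nabla_h$ like an explicit linear statistic of $U_m$. Let $s(w)=rp_n(w)/k$, and define
\[
\kappa_w(z)=\log\Big(|z-w|^2+s(w)(1-|z|^2)(1-|w|^2)\Big),\qquad\tilde g(z)=\frac1{4\pi}\int\Delta g(w)\kappa_w(z)\,dw .
\]

\begin{lemma}\label{L:regress}
$\E\big|\nabla_hT_{m+r}(g)-\nabla_hT_m(\tilde g)\big|\to0$.
\end{lemma}

\begin{proof}
We may assume $r\ge1$. Fix $w\neq0$ in the support of $g$, and let $c_i=\nabla_h\log b_{\lambda_i}(w)$. Then
\[
|c_i|\lesssim\frac{|h(\lambda_i)|}{|\lambda_i-w|}\lesssim\frac{\ind{\{u_i\le CL^2\}}}{L\sqrt{u_i}}.
\]
We have $\nabla_h\log|\cD|^2=2\re\sum_ic_iy_i$. Also, with $s=s(w)$,
\[
\kappa_w(\lambda_i)=\log|\lambda_i-w|^2+\log(1-s+se^{t_i}),
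\]
and $\nabla_ht_i=2\re c_i$. Since $\int|\Delta g|\lesssim1$, it is enough to prove that
\begin{equation}\label{E:goal}
\E\Big|\sum_ic_i\big(y_i-\tau(t_i,s)\big)\Big|\to0,\qquad\text{uniformly in }w.
\end{equation}

First we replace $y_i$ by $\pi_i$. By \eqref{E:sums}, $\|J\|_{L^3}\lesssim\log L$. For the indices with $u_i\ge1$, we apply Lemma \ref{L:response} with $R=\sqrt L$. By \eqref{E:sums}, the expected error is at most a constant times
\[
\frac{\log L}{\sqrt L}+\sqrt L\left[\frac{\log L}{L^2}+\sqrt r\sum_{j=1}^r\frac1{jL^2}\right]\lesssim\frac{\log L}{\sqrt L}.
\]
For the other indices we use Lemma \ref{L:response} with a single coefficient equal to $1$ and $R=c_0r^{-1/4}$. This gives $\E'|y_i-\pi_i|\lesssim r^{1/4}J$. By H\"older's inequality, these indices contribute at most a constant times
\[
r^{1/4}\|J\|_{L^3}\Big\|\sum_{u_i<1}|c_i|\Big\|_{L^{3/2}}\lesssim\frac{\log L}{\sqrt L}.
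\]

Next we replace $\pi_i$ by $\tau(t_i,s)$. We have $\sum_{j\le j_0}\eta_{ij}=\tau(t_i,S_{ij_0})$, $|\partial_S\tau|\le e^{t_i}$, and $\E'|S_{ij_0}-s|\lesssim\sqrt r/k$. So when $c_i\ne0$, \eqref{E:pi} and \eqref{E: eta} give
\[
|\pi_i-\tau(t_i,s)|\lesssim\sum_{j=1}^r\frac{\P'[E_j]^{1/2}}{u_i+j}+\min\Big\{1,\frac{\sqrt r}{u_i}\Big\}.
\]
By \eqref{E:sums}, the $L^{3/2}$ norm of $\sum_i|c_i|/(u_i+j)$ is $O(L^{-1}j^{-1/2})$. H\"older's inequality now yields
\[
\E\sum_i|c_i|\,|\pi_i-\tau(t_i,s)|\lesssim\frac1L\sum_{j=1}^r\frac{\P[E_j]^{1/3}}{\sqrt j}+\frac{r^{1/4}}L .
\]
Along subsequences with $r=o(L^2)$, this tends to $0$ trivially. Along those with $r\asymp L^2$, it tends to $0$ by Lemma \ref{L:threshold}. This proves \eqref{E:goal}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T:macro} and \ref{T:meso}]
Passing to subsequences and relabeling, we may assume that $m=m_1\le\dots\le m_q$. Let $f$ be the first test function and $g$ the $a$th, and let $r=m_a-m$. We claim that $\nabla_hT_{m+r}(g)$ converges in $L^1$ to the covariance $\Sigma_{1a}$ stated in the relevant theorem.

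On compact sets $|\nabla\kappa_w(z)|\lesssim1/|z-w|$, so $|\nabla\tilde g|\lesssim1/\delta$. Thus $\nabla_hT_m(\tilde g)$ is the linear statistic of a function bounded by $CL^{-2}$ and supported on a set of $\rho$-measure $O(L^2)$. Its variance is $O(L^{-2})$, and its mean is
\begin{equation}\label{E:cov}
\re\int\frac\rho{\partial\db Q}\,\db f^\sharp\,\partial\tilde g=\frac1\pi\re\int_{\D_\alpha}\db f^\sharp\,\partial\tilde g+o(1).
\end{equation}
By Lemma \ref{L:regress}, it remains to find the limit of \eqref{E:cov}. The bound on $\nabla\kappa_w$ justifies passing to the limit under the integrals.

In the mesoscopic case the main term of \eqref{E:cov} is $-\frac1{4\pi}\int\tilde g\,\Delta f$. On the supports of $f$ and $g$,
\[
\frac{s(w)(1-|z|^2)(1-|w|^2)}{\delta^2}\to\frac{p_\alpha(z_0)(1-|z_0|^2)^2}{1-\alpha}\,(t_a-t_1),
\]
and the claim follows by rescaling.

In the macroscopic case put $\beta=\alpha_a$. Then
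\[
s(w)(1-|w|^2)\to\frac{(\beta-\alpha)(\beta-|w|^2)_+}{\beta(1-\alpha)},
\]
and we replace $\kappa_w$ and $\tilde g$ by their limits. By Green's formula, \eqref{E:cov} becomes
\[
\frac1{4\pi}\int_{\D_\alpha}\nabla f\cdot\nabla\tilde g+\frac12\sum_{l\in\mathbb Z}|l|\,\overline{f_l}\,\tilde g_l=\frac1{4\pi}\int_\C\nabla f\cdot\nabla\tilde g^{e}=-\frac1{4\pi}\int\tilde g^e\,\Delta f .
\]
Here $f_l$ and $\tilde g_l$ are Fourier coefficients on $\partial\D_\alpha$, and the superscript $e$ means that a function on $\D_\alpha$ is continued outside as a bounded harmonic function. A direct calculation shows that for $|z|^2=\alpha$,
\[
\kappa_w(z)=\log\beta_w+\log\Big|1-\frac{\alpha w}{\beta_wz}\Big|^2 .
\]
Hence $\kappa_w^e(z)=\log\beta_w-\mathcal C_{\alpha,\beta}(z,w)$. Since $\int\Delta f=0$, the claim follows in this case too.

Now let $X$ be the vector of centered statistics, and let $\Phi_n(\theta)=\E e^{\mathrm i\theta\cdot X}$. We apply Lemma \ref{L:ward} to $e^{\mathrm i\theta\cdot X}$ with the marks fixed, and then average over the marks. This is legitimate because the eigenvalues of $U_{m+r}$ are the roots of a monic polynomial whose coefficients are polynomials in $\lambda$ and $\bar\lambda$. Thus $X$ is absolutely continuous along lines, and its derivatives are integrable by the bound on $\E'|y_i-\pi_i|$ above. We obtain
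\begin{equation}\label{E:ode}
\partial_{\theta_1}\Phi_n(\theta)=-\Big(\sum_a\Sigma_{1a}\theta_a\Big)\Phi_n(\theta)+o(1),
\end{equation}
locally uniformly in $\theta$. Therefore
\[
\Phi_n(\theta)=\exp\Big(-\tfrac12\Sigma_{11}\theta_1^2-\sum_{a\ge2}\Sigma_{1a}\theta_1\theta_a\Big)\Phi_n(0,\theta_2,\dots,\theta_q)+o(1).
\]
Induction on $q$ completes the proof.
\end{proof}

\section{Pair Correlations}\label{S:pair}

For the rest of the paper $r\ge1$ is fixed, and constants may depend on it. We compute the effect on $\cE_w$ of conditioning on an eigenvalue of $U_m$ near $w$. Let $H_n(x,w)=\E^x\cE_w-\E\cE_w$, where in the first term $\cE_w$ is evaluated on the whole spectrum, including $x$. Then
\begin{equation}\label{E:palm}
\cov(T_m(f),\cE_w)=\int f(x)\rho(x)H_n(x,w)\,dx .
\end{equation}

\begin{lemma}\label{L:palm}
Suppose that $x,w\to z_0\in\D_\alpha$, with $w\ne0$ and $u(x,w)\to s\in(0,\infty)$. Let $p=p_\alpha(z_0)$ and $\bar p=1-p$. Then $H_n(x,w)$ converges to
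\[
H(s)=\int_0^\infty e^{-su}\frac{1-(1+pu)^{-r}}u\,du-\int_0^1e^{-st}\frac{1-(1-pt)^r}t\,dt-rp\bar p\,\varphi_{r-1}(s)\psi_{r+1}(s).
\]
Moreover, $|H_n(x,w)|\lesssim1+\log(1+1/u(x,w))$ for all $x,w$.
\end{lemma}

\begin{proof}
The intensities under $\P$ and $\P^x$ differ by a probability density which is bounded by $\rho$. So the two means of $Y_j$ differ by $O(1+\log(1+1/u(x,w)))$. The variances are bounded, as in \eqref{E:varY}. This gives the bound on $H_n$, and it also gives the uniform integrability needed below.

Let $\gamma_j$, with or without primes, denote independent Gamma variables with shape $j$, and let $\gamma_0=0$. For $u_i\ge1$ we have $|\E'\chi_{ij}-1/u_i|\lesssim u_i^{-2}$. Hence, under $\P$ or $\P^x$,
\begin{equation}\label{E:far}
\Big\|\sum_{u_i>R}\chi_{ij}-\E\sum_{u_i>R}\frac1{u_i}\Big\|_{L^2}\lesssim R^{-1/2}.
\end{equation}
Put $\sigma_n=\E\sum_{u_i>1}u_i^{-1}-\log(k|w|^2)$. By \eqref{E:far} and the local convergence of the kernel, $Y_j-\log|w|^2-\sigma_n$ converges in distribution to
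\[
Y_j^\infty=\log\gamma_{r-j+1}+\lim_{R\to\infty}\Big[\sum_{u_i\le R}\log\Big(1+\frac{\gamma'_1}{u_i+\gamma''_{j-1}}\Big)-\log R\Big],
\]
with new Gamma variables in each term. Here the $u_i$ are the squared moduli of the points of the Ginibre process, conditioned in the second case to have a point at $\sqrt s$.

Without the conditioning, the $u_i$ are independent variables $\gamma_i$, $i\ge1$, by \cite{Kos}. The $i$th summand is then $-\log\mathrm{Beta}(i+j-1,1)$, which is exponential with rate $i+j-1$. Replacing the cutoff $u_i\le R$ by $i\le R$ changes the sum by $o(1)$ in probability. The product of the first $R$ Beta variables is $\mathrm{Beta}(j,R)$, and so $Y_j^\infty$ has the law of $\log(\gamma_{r-j+1}/\gamma_j')$. In particular,
\[
\P[Y_j^\infty+\sigma>0]=\P\Big[\mathrm{Binom}\Big(r,\frac{e^\sigma}{1+e^\sigma}\Big)\ge j\Big].
\]
Summing over $j$ and using Lemma \ref{L:threshold} shows that $\sigma_n\to\sigma=\log(p/\bar p)$. Let $M_j(y)=\E(Y_j^\infty+\sigma+y)_+$; if $p=1$, then $\sigma=\infty$ and we take $M_j(y)=y$ instead. In both cases, with $p_y=pe^y/(\bar p+pe^y)$,
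\begin{equation}\label{E:gen}
\sum_{j=1}^rM_j'(y)\xi^{j-1}=\frac{1-(1-p_y+p_y\xi)^r}{1-\xi}.
\end{equation}

The conditioning subtracts from the Ginibre kernel the projection onto a unit vector. In the monomial basis, the squared coefficients of this vector are $e^{-s}s^l/l!$. Radial functions act diagonally in that basis. So the rank-one formula for Fredholm determinants shows that the remaining squared moduli are the $\gamma_i$ with the index $i=1+\Pi$ omitted, where $\Pi$ is an independent Poisson variable of mean $s$.

Removing an independent exponential summand of rate $\Pi+j$ replaces $M_j$ by $M_j-M_j'/(\Pi+j)$, and
\[
a_j:=\E\frac1{\Pi+j}=\int_0^1e^{-st}(1-t)^{j-1}\,dt .
\]
The conditioned point adds an independent summand, which exceeds $\log(1+u)$ with probability $e^{-su}(1+u)^{1-j}$. Thus $H_n(x,w)$ converges to
\[
\sum_{j=1}^r\left[-a_jM_j'(0)+\int_0^\infty\big(M_j'-a_jM_j''\big)\big(\log(1+u)\big)\frac{e^{-su}\,du}{(1+u)^j}\right].
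\]
We sum the first two terms using \eqref{E:gen} at $(y,\xi)=(0,1-t)$ and at $(\log(1+u),\frac1{1+u})$. For the third we use the $y$-derivative of \eqref{E:gen}, which is $rp_y(1-p_y)(1-p_y+p_y\xi)^{r-1}$, at $(\log(1+u),\frac{1-t}{1+u})$. At that point
\[
1-p_y+p_y\xi=\frac{1-pt}{1+pu},\qquad\frac{p_y(1-p_y)}{1+u}=\frac{p\bar p}{(1+pu)^2}.
\]
The result is $H(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:pair}]
Write $f$ and $g$ also for the rescaled test functions. By \eqref{E:girko},
\begin{equation}\label{E:split}
\cov(T_m(f),T_{m+r}(g))=\cov(T_m(f),T_m(g))+\frac1{4\pi}\int\Delta g(w)\cov(T_m(f),\cE_w)\,dw .
\end{equation}
By \eqref{E:palm} and Lemma \ref{L:palm}, this converges to the pairing of $f$ and $g$ against the convolution kernel
\[
\frac1\pi\delta_0-\frac1{\pi^2}e^{-|z|^2}+\frac1{4\pi^2}\Delta\big[H(|z|^2)\big].
\]
Since $sH'(s)\to-1$ as $s\to0$, the point masses cancel. The kernel is therefore $\pi^{-2}(e^{-s}+sH'(s))'$ at $s=|z|^2$, and it suffices to show that $e^{-s}+sH'=(s^2\varphi_r\psi_r)'$.

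Integration by parts gives
\[
s\varphi_r=1-\bar p^{\,r}e^{-s}-rp\,\varphi_{r-1},\qquad s\psi_r=1-rp\,\psi_{r+1}.
\]
Also $p\varphi_r'=\varphi_{r+1}-\varphi_r$ and $p\psi_r'=\psi_r-\psi_{r-1}$. From these four relations,
\begin{align*}
(s^2\varphi_r\psi_r)'&=\frac sp\Big[(1-\bar p^{\,r+1}e^{-s})\psi_r-\varphi_r\Big],\\
rps\,(\varphi_{r-1}\psi_{r+1})'&=\frac sp\Big[\varphi_r-(1-\bar p^{\,r}e^{-s})\psi_r\Big].
\end{align*}
Differentiating $H$ gives
\[
e^{-s}+sH'=s(\psi_r-\varphi_r)-\bar p\cdot rps\,(\varphi_{r-1}\psi_{r+1})'.
\]
Substituting the second identity into this yields the right side of the first.
\end{proof}

\section{The Counting Function}\label{S:count}

Lemma \ref{L:ward} does not apply to test functions which vary on the scale $n^{-1/2}$. In its place we use an exact identity in which one eigenvalue jumps. For $x,y\in\D$ and $\lambda'\in\D^{m-1}$, let
\[
\omega(x,y,\lambda')=m\re\Big[\overline{\Psi(x,\lambda')}K(x,y)\Psi(y,\lambda')\Big].
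\]
This function is symmetric in $x$ and $y$, but it need not be positive. Since $m|\Psi(x,\lambda')|^2d\lambda'=\rho(x)\P^x(d\lambda')$, it satisfies
\begin{equation}\label{E:omega}
|\omega(x,y,\lambda')|\,d\lambda'\le\tfrac12|K(x,y)|\sqrt{\rho(x)\rho(y)}\,(\P^x+\P^y)(d\lambda').
\end{equation}

\begin{lemma}\label{L:swap}
If $f$ is bounded and real-valued, and $\Phi(\lambda)$ is symmetric and square integrable, then
\[
\E[X_m(f)\Phi]=\frac12\iiint\omega(x,y,\lambda')\big(f(x)-f(y)\big)\big(\Phi(x,\lambda')-\Phi(y,\lambda')\big)\,dx\,dy\,d\lambda'.
\]
\end{lemma}

\begin{proof}
We have $K_i\Psi=\Psi$ for each $i$, and $\sum_i(Kf)_i\Psi=\E[T_m(f)]\Psi$ by \eqref{E:onebody}. Writing $\lambda^{i,y}$ for $\lambda$ with $\lambda_i$ replaced by $y$, we get
\[
X_m(f)\Psi(\lambda)=\sum_i\int K(\lambda_i,y)\big(f(\lambda_i)-f(y)\big)\Psi(\lambda^{i,y})\,dy .
\]
For real $\Phi$, multiply by $\Phi\overline\Psi$, integrate, take real parts, and symmetrize in $x$ and $y$. The general case follows by linearity.
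\end{proof}

The next lemma bounds the effect of moving or deleting one factor.

\begin{lemma}\label{L:one}
Let $x,y,w$ lie in a compact subset of $\D$, and put $\ell=\sqrt n|x-y|$ and $d=\sqrt n|x-w|$. Let $\cD_x,\cD_y,\cD_1$ be the values of $\cD(w,b)$ when one coordinate $b_i$ is set to $b_x(w)$, $b_y(w)$, $1$ respectively, the other coordinates being arbitrary of modulus at least $1$. Let $\xi=\log|\cD_x/\cD_y|^2$. Then
\begin{enumerate}[label=(\alph*)]
\item $(\E'\xi^2)^{1/2}\lesssim1+\big|\log\frac{|x-w|}{|y-w|}\big|$;
\item $\E'|\xi|\lesssim(1+\ell)/d^2$ if $d\ge C(1+\ell)$;
\item $\E'\big|\log|\cD_x/\cD_1|\big|\lesssim\frac1{1+d}+\frac1{(1+d)^2}\log\frac2{|x-w|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\cD$ is affine in $b_i$; let $b_*$ be its root. Multiplying $b_i$ by a phase multiplies $\Theta_i$ by a unitary matrix depending only on $v_i$. That matrix can be absorbed into $V$ after conjugating the factors in between, so the law of $b_*$ is rotation invariant. By Jensen's formula and \eqref{E:pi}, $\P'[|b_*|<t]\le rt^2/k$ for $t\ge1$. With $b=b_x(w)$, so that $|b|\le2/|x-w|$, this gives
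\[
\P'\big[|b_*|<4|b|\big]\lesssim\frac1{(1+d)^2},\qquad\E'\min\Big\{1,\frac{|b|}{|b_*|}\Big\}\lesssim\frac1{1+d}.
\]

Given $|b_*|$, for any $b'$ the variable $\log|b'-b_*|-\log\max\{|b'|,|b_*|\}$ has a second moment bounded by an absolute constant. Hence $\log\big|\frac{b-b_*}{b'-b_*}\big|$ has conditional $L^2$ norm at most $C+\big|\log|b/b'|\big|$. This proves (a), and it controls the contribution of $\{|b_*|<4|b|\}$ to (b) and (c). On the complementary event, if $|b'|\le2|b|$, the logarithm is $O(|b-b'|/|b_*|)$. Finally, $|b-b'|\lesssim|b|\ell/d$ in (b), and $|b-b'|\le2|b|$ in (c).
\end{proof}

We also need to know that $\cD(w,b)$ is nearly independent of $V$ and of the marks of distant eigenvalues. Consider a spectrum $(x,\lambda')$ and a large number $\Lambda$. Call an eigenvalue $z$ \emph{inner} if $u(z,x)\le\Lambda$, \emph{middle} if $\Lambda<u(z,x)\le\Lambda^2$, and \emph{outer} otherwise. Arrange the product in the order
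\begin{equation}\label{E:order}
\Theta=\Theta_{\rm middle}\,\Theta_{\rm inner}\,V\,\Theta_{\rm outer},
\end{equation}
and let $\cF$ be generated by $V$ and the outer marks.

\begin{lemma}\label{L:local}
Let $x,y,w$ lie in a compact subset of $\D_\alpha$, with $u(x,w)$ and $u(y,w)$ bounded above and away from $0$. Let $\lambda'$ have law $\P^x$ or $\P^y$. Then $\E'\big|\E'[\xi\mid\cF]-\E'\xi\big|\to0$ in probability, as $n\to\infty$ and then $\Lambda\to\infty$.
\end{lemma}

\begin{proof}
Let $M$ be the Gram matrix of the first $r$ columns, or of the first $r$ rows, of a product of some of the $\Theta_i$. One more factor adds to $M$ a rank-one matrix whose conditional mean is $M/u_i$ and whose squared Hilbert--Schmidt norm has conditional mean at most $2(\tr M)^2/u_i^2$. By induction, with $\mu=\prod_i(1+1/u_i)$,
\begin{equation}\label{E:gram}
\E'\|M/\mu-I\|_{HS}^2\le r\Big(\exp\Big(2r\sum_iu_i^{-2}\Big)-1\Big).
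\end{equation}
For the middle product and for the outer product, the right side tends to $0$ in probability. For the middle product, $\mu\to\infty$ in probability.

Write the first $r$ rows of $\Theta_{\rm middle}\Theta_{\rm inner}$ as $(A_1,N^{1/2}O)$, where $A_1$ is $r\times r$ and $O$ has orthonormal rows. By invariance, $O$ is uniformly distributed and independent of $(A_1,N)$. For fixed $\Lambda$, the number of factors in this product and the quantities $|b_i|/\sqrt k$ are tight. The inner products of the $v_i$ with each other and with the first $r$ coordinate vectors are of order $k^{-1/2}$. Expanding the product therefore shows that $A_1\to I$ in probability. The inner factors only increase the Gram matrix $A_1A_1^*+N$, so \eqref{E:gram} implies that $\|N^{-1/2}A_1\|\to0$ in probability.

Write the first $r$ columns of $V\Theta_{\rm outer}$ as $\binom{O_1}{O_2}M^{1/2}$, where $\binom{O_1}{O_2}$ has orthonormal columns and $O_1$ is $r\times r$. These matrices are $\cF$-measurable, $\sqrt kO_1$ is tight, and $M/\mu\to I$ by \eqref{E:gram}, where $\mu$ now refers to the outer product. We have
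\[
Z=\sqrt{\mu/k}\;N^{1/2}\Big[\big(\sqrt k\,OO_2+N^{-1/2}A_1\sqrt k\,O_1\big)(M/\mu)^{1/2}\Big].
\]
A rescaled corner of fixed size of a Haar matrix converges in total variation to a standard complex Gaussian matrix. So, given $\cF$, $A_1$ and $N$, the law of the bracket is with high probability close to that Gaussian law in total variation. It follows that the conditional law of $Z$ given $\cF$ is close in total variation to its law under $\P'$.

By rotation invariance and Lemma \ref{L:mean}, the $\P'$-variance of $\log|\cD_x|^2$ is at most $C(1+\sum_{i,j}\E'\chi_{ij}^2)$, which is tight. Hence $\E'[\log|\cD_x|^2\mid\cF]$ is close to $\E'\log|\cD_x|^2$ in $L^1(\P')$. The same argument applies to $\cD_y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:count}]
Fix $\epsilon>0$, and let $f$ be the convolution of $\ind A$ with a smooth radial probability density of width $\epsilon/\sqrt n$. For each truncation,
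\[
\var\big(\n_m(A)-T_m(f)\big)\le\int(\ind A-f)^2\rho\lesssim\epsilon\sqrt n .
\]
So it suffices to prove a central limit theorem for $f$ and then let $\epsilon\to0$. Below, constants depend on $\epsilon$. The measure $|\Delta f|\,dw$ gives mass $O(R)$ to any disc of radius $R/\sqrt n$ with $R\ge1$, and its density is $O(n)$.

Fix $0=r_1<\dots<r_q$, and let $X=n^{-1/4}(X_{m+r_a}(f))_a$, realized as in \eqref{E:girko}. We prove \eqref{E:ode} in four steps:
\begin{enumerate}[label=(\Roman*)]
\item we linearize the identity of Lemma \ref{L:swap};
\item we average the resulting local terms over the marks;
\item we average them over the eigenvalues of $U_m$;
\item we compute the covariance.
\end{enumerate}

\noindent{\bf (I)} Apply Lemma \ref{L:swap} to $\Phi(\lambda)=\E'e^{\mathrm i\theta\cdot X}$, which is symmetric by Lemma \ref{L:product}. By \eqref{E:decay} and \eqref{E:omega}, pairs with $|x-y|>n^{-1/4}$ are negligible. For the remaining pairs we compute $\Phi(x,\lambda')$ and $\Phi(y,\lambda')$ with the same marks, in the order \eqref{E:order}. The two values of $X_a$ differ by $n^{-1/4}D_a$, where
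\[
D_a=f(x)-f(y)+\frac1{4\pi}\int\Delta f(w)\,\xi_a(w)\,dw .
\]
Here $\xi_a$ is the variable of Lemma \ref{L:one} for $r=r_a$, and $\xi_1=0$. That lemma gives $\E'|D_a|\lesssim(1+\ell)^2$.

Let $\nu$ be the signed measure $\frac12n^{-1/2}(f(x)-f(y))\,\omega\,dx\,dy\,d\lambda'$. By \eqref{E:decay} and \eqref{E:omega}, $\int e^{c\ell^2}d|\nu|\lesssim1$. Let $D_a^R$ be $0$ if $\ell>R$, and otherwise let it be $D_a$ with the integral restricted to $d\le R^2$. By Lemma \ref{L:one}(b), $\int\E'|D_a-D_a^R|\,d|\nu|\lesssim1/R$. By Lemma \ref{L:one}(a), $\E'|D_a^R|^2\le C_R$. Taylor's formula therefore gives
\begin{equation}\label{E:lin}
\E[X_1e^{\mathrm i\theta\cdot X}]=\mathrm i\sum_a\theta_a\int\E'\big[e^{\mathrm i\theta\cdot X}D_a^R\big]\,d\nu+O(1/R)+o(1),
\end{equation}
where on the right $X$ is evaluated at $(x,\lambda')$. Applying Lemma \ref{L:swap} to $\E'X_a$ in the same way gives
\begin{equation}\label{E:lincov}
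\cov(X_1,X_a)=\int\E'D_a^R\,d\nu+O(1/R)+o(1).
\end{equation}

\noindent{\bf (II)} Let $X^\circ$ be obtained from $X$ by setting $b_i=1$ in \eqref{E:girko} for all inner and middle eigenvalues. Then $X^\circ$ is $\cF$-measurable. By Lemma \ref{L:one}(c), each such deletion changes $X$ by $O(n^{-1/4}\log n)$ in $L^1(\P')$. For fixed $\Lambda$ the number of deletions is tight. Thus we may replace $X$ by $X^\circ$ on the right of \eqref{E:lin}, and then replace $D_a^R$ by $\E'[D_a^R\mid\cF]$.

By Lemma \ref{L:local} and \eqref{E:omega}, we may next replace $\E'[D_a^R\mid\cF]$ by $\E'D_a^R$. The error vanishes as $n\to\infty$ and then $\Lambda\to\infty$; Lemma \ref{L:one}(a) provides domination, and it disposes of those $w$ which are very close to $x$ or $y$. Finally we restore $X$. The resulting expression does not depend on $\Lambda$, so in \eqref{E:lin} we may replace the $a$th integral by
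\[
\int\Phi(x,\lambda')\,\E'D_a^R\,d\nu=\E[\Phi\,\Xi_a].
\]
Here
\[
\Xi_a=\frac1{2\sqrt n}\sum_i\int\re\big[K(\lambda_i,y)\Upsilon_i(y)\big]\big(f(\lambda_i)-f(y)\big)\,\E'D_a^R\,dy,\qquad\Upsilon_i(y)=\frac{\Psi(\lambda^{i,y})}{\Psi(\lambda)},
\]
and $x=\lambda_i$ in $D_a^R$.

\noindent{\bf (III)} We claim that $\E|\Xi_a-\E\Xi_a|\to0$ for fixed $R$. Tile the plane by squares $\mathsf S$ of side $n^{-1/2}$, and write $\Xi_a=n^{-1/2}\sum_{\mathsf S}\Xi_{\mathsf S}$ according to the square containing $\lambda_i$. Only $O(\sqrt n)$ squares, all near $\partial A$, contribute. We have
\[
|\Xi_{\mathsf S}|\le C_R\sum_{\lambda_i\in\mathsf S}n\int_{\ell\le R}|\Upsilon_i(y)|\,dy,\qquad\E\sum_{\lambda_i\in\mathsf S}|\Upsilon_i(y)|^2=\frac{\rho(y)}n\lesssim1 .
\]
The number of eigenvalues in $\mathsf S$ has bounded moments. By the Cauchy--Schwarz and H\"older inequalities, this majorant of $\Xi_{\mathsf S}$ is bounded in $L^{3/2}$.

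We next show that $\Xi_{\mathsf S}$ is nearly a function of the eigenvalues within $R'/\sqrt n$ of the center $z$ of $\mathsf S$, when $R'$ is large. The distant eigenvalues enter $\E'D_a^R$ only through the sums $\sum_i\chi_{ij}$ in \eqref{E:mean}. As in \eqref{E:far}, their contribution to these sums is deterministic up to $O(1/R')$ in $L^2$.

They enter $\Upsilon_i(y)$ through a factor $e^{F(y)-F(\lambda_i)}$, where
\[
F(y)=\sum_j\vartheta(\lambda_j)\log\Big(1-\frac{y-z}{\lambda_j-z}\Big).
\]
Here $\vartheta$ is a smooth cutoff which rises from $0$ to $1$ as $\sqrt n|\lambda_j-z|$ goes from $R'/2$ to $R'$. Split this test function into a part supported in a fixed compact subset of $\D_\alpha$ and a part with Lipschitz constant $O(n^{-1/2})$. Then \eqref{E:hormander} and the Lipschitz bound on the variance give $\var F(y)\le C_R/R'^2+o(1)$ for $|y-z|\le4R/\sqrt n$. Since $F$ is holomorphic, $F-\E F$ is uniformly small in probability on $\{|y-z|\le2R/\sqrt n\}$.

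Thus, uniformly in $\mathsf S$, the variable $\Xi_{\mathsf S}$ can be approximated in probability by a function of the eigenvalues within $R'/\sqrt n$ of $z$. By the $L^{3/2}$ bound, it can be approximated in $L^1$ by a bounded such function. For two squares at distance at least $n^{-1/4}$, the kernel between the two discs tends to $0$ by \eqref{E:decay}. The Fredholm expansions of the Janossy densities then show that the two local configurations are asymptotically independent in total variation. Only $o(n)$ pairs of contributing squares are closer than this, so the claim follows from Chebyshev's inequality.

Combining \eqref{E:lin}, \eqref{E:lincov} and the claim, and letting $R\to\infty$, we obtain \eqref{E:ode} with $\cov(X_1,X_a)$ in place of $\Sigma_{1a}$.

\noindent{\bf (IV)} It remains to find the limit of this covariance, for which we use \eqref{E:split} with $g=f$ and $r=r_a$. Fix $z\in\partial A$, and use local coordinates with unit $(1-|z|^2)/\sqrt k$, whose first axis is normal to $\partial A$. In these coordinates $f$ converges locally, with its derivatives, to a smooth step function $f_\infty(x_1)$.

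Let $r\ge1$ and let $w$ be in the support of $\Delta f$. Lemmas \ref{L:swap} and \ref{L:one} show that $\cov(T_m(f),\cE_w)$ is bounded. They also show that it changes by $O(1/R)$ if $f$ is smoothly cut off at distance $R$ from $w$. Indeed, the distant part of the strip along $\partial A$ contributes $O(\sum_{d\ge R}d^{-2})$, and the gradient of the cutoff contributes $O(R^2\cdot R^{-1}\cdot R^{-2})$. Expanding the Laplace integrals shows that $H(s)=O(s^{-2})$ at infinity. So by \eqref{E:palm} and Lemma \ref{L:palm},
\[
\cov(T_m(f),\cE_w)\to\frac1\pi\int f_\infty(x_1)H(|x-w|^2)\,dx,\qquad\text{with }p=p_\alpha(z).
\]
The term $\var T_m(f)$ in \eqref{E:split} is handled by \eqref{E:decay} and the local convergence of $K$.

We now move the Laplacian onto $H$, as in the proof of Theorem \ref{T:pair}, and symmetrize. Here we use that $C_r(s)=O(s^{-3})$ at infinity and that $\int_0^\infty C_r=0$. The covariance per unit of rescaled boundary length converges to
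\[
-\frac12\int_\C C_r(|x|^2)\int_{\mathbb R}\big(f_\infty(t+x_1)-f_\infty(t)\big)^2\,dt\,dx .
\]
This formula also holds for $r=0$, where $C_0(s)=-e^{-s}/\pi^2$. The inner integral is at most $|x_1|$, and it tends to $|x_1|$ as $\epsilon\to0$. After two integrations by parts, the limit is
\begin{align*}
-\int_0^\infty\sqrt s\,C_r(s)\,ds&=\frac1{4\pi^2}\int_0^\infty\sqrt s\,\varphi_r(s)\psi_r(s)\,ds\\
&=\frac1{8\pi^{3/2}}\int_0^1\int_0^\infty\Big(\frac{1-pt}{1+pu}\Big)^r\frac{du\,dt}{(t+u)^{3/2}}.
\end{align*}
The element of rescaled length is $\sqrt k\,|dz|/(1-|z|^2)$, and $k/n\to1-\alpha$. This gives the covariance in the theorem.

For fixed $\epsilon$, equation \eqref{E:ode} and induction on $q$ show that $X$ has a Gaussian limit. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
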